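\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumC}{Assumption C}
\newtheorem*{assumM}{Assumption M}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jeps}{\mathcal{J}_\varepsilon^2 f}
\newcommand{\T}{\mathcal{T}}

\title{A short convergence proof for second-order gradient sampling in nonsmooth optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of Gebken's theorem that second-order gradient sampling converges to critical points for convex and for max-type objectives. The existing arguments estimate the modeling error and then pass through the Goldstein $\eps$-subdifferential. We replace these steps by one elementary inequality, which compares the decrease predicted by the model with a difference quotient of the objective. The only result from nonsmooth analysis that we use is that local minimizers are critical. The proof covers the abstract and the practical method at once and needs fewer assumptions in the max-type case.
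\end{abstract}

\section{Introduction} \label{sec:introduction}

A single gradient says little about the behavior of a nonsmooth function $f$ near a point. Gradient sampling methods \cite{BLO2005} therefore collect gradients from an $\eps$-ball around the current iterate. In \cite{G2022}, Gebken proposed to collect second-order Taylor expansions instead, to use their maximum as a model (an idea that also appears in \cite{LV1998}) and to minimize this model over the ball. The radius is changed once the model no longer predicts enough decrease. The main theorem of that work (\cite{G2022}, Theorem 13) concerns convex and max-type functions with a bounded level set. It states that the iterates at which the radius is changed accumulate only at critical points.

We are aware of three arguments for this theorem or close relatives of it. The first is the original one. It studies the set of Taylor coefficients in the ball, called the \emph{second-order $\eps$-jet}, describes it via essentially active selection functions \cite{S2012} and estimates the modeling error separately for the two function classes. It then relates the predicted decrease to the shortest element of the Goldstein $\eps$-subdifferential \cite{G1977}. This requires Goldstein's descent inequality, which rests on the nonsmooth mean value theorem and the projection theorem, and a limit theorem for $\eps$-subdifferentials. The second argument, by Gebken and Ulbrich (\cite{GU2026b}, Theorem 3.1, building on \cite{GU2026a}), is for lower-$C^2$ functions and a method with different stopping tests. It is shorter, partly because its oracle returns derivatives of selection functions, so that no jet is needed. It still consists of an error estimate, the descent inequality and the limit theorem. The third argument is found in an earlier version of \cite{G2022} (\cite{G2023}, Lemma 4.2) and is restricted to convex functions. It evaluates the model along a direction of descent, which is obtained from separation and upper semicontinuity of the subdifferential.

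Our aim is a proof that needs none of these tools. We fix a point $w$ outside the $\eps$-ball and evaluate the model where the segment from the iterate $x$ to $w$ leaves the ball. For the minimal value $\theta$ of the model, a three-line computation gives
\begin{align*}
    \frac{\theta - f(x)}{\eps} \leq \frac{f(w) - f(x)}{\|w - x\|} + C \|w - x\|
\end{align*}
with a constant $C$. The right-hand side involves neither $\eps$ nor any subgradient, so we can pass to the limit along the iterates by continuity of $f$ alone. The result is that an accumulation point $x^*$ locally minimizes $f + C\|\cdot - x^*\|^2$ and is therefore critical.

The ingredients have precedents. Testing a cutting-plane model on a segment is classical for convex trust-region methods. In particular, the case of our inequality with $C = 0$, a convex piecewise linear $f$ and a minimizer $w$ is contained in Lemma 2 of Linderoth and Wright \cite{LW2003}. Affine functions that underestimate $f$ up to a quadratic term are standard in weakly convex optimization (see, e.g., \cite{DD2019}). For the termination of the sampling loop we use Kelley's compactness argument \cite{K1960}, in the form it takes in \cite{GU2026a}, Lemma 4.1(a). What we add is the observation that the segment argument, applied to the affine part of each Taylor expansion and to an arbitrary $w$, handles nonconvex models and objectives. We also give a direct proof of the few properties of the jet that it requires.

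Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:jet_and_model} contains the properties of the jet and the above inequality. In Section \ref{sec:descent_method} we state the method, prove its convergence (Theorem \ref{thm:convergence}) and derive two extensions. Section \ref{sec:conclusion} concludes. No result of \cite{G2022,G2023,GU2026a,GU2026b} is used in our proofs.

\section{Preliminaries} \label{sec:preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $B_\eps(x)$ for the closed ball with center $x$ and radius $\eps$. Throughout, $f : \R^n \to \R$ is locally Lipschitz continuous. Its \emph{Clarke subdifferential} $\partial f(x)$ is the convex hull of all limits of gradients $\nabla f(y^i)$, where $y^i \to x$ and $f$ is differentiable at $y^i$. The point $x$ is \emph{critical} if $0 \in \partial f(x)$.

Every local minimizer of a locally Lipschitz function is critical (\cite{C1990}, Proposition 2.3.2 and Theorem 2.5.1). Adding $C\|\cdot - x\|^2$ to $f$ does not change $\partial f(x)$, since the gradient of this term tends to zero at $x$. Hence, for any $C \geq 0$,
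\begin{align} \label{eq:fermat}
    f(x) \leq f(w) + C\|w - x\|^2 \ \text{ for all $w$ near $x$}
    \quad \Longrightarrow \quad 0 \in \partial f(x).
\end{align}

Let $\Omega^2$ be the set of points at which $f$ fails to be twice differentiable. Recall that for $y \notin \Omega^2$, the matrix $\nabla^2 f(y)$ is symmetric and the second-order Taylor expansion at $y$ has the remainder $o(\|z - y\|^2)$.

\section{Second-order \texorpdfstring{$\eps$}{epsilon}-jet and model} \label{sec:jet_and_model}

In this section, we recall the jet and the model from \cite{G2022} and prove one lemma about each.

\subsection{Second-order \texorpdfstring{$\eps$}{epsilon}-jet} \label{subsec:jet}

We consider two classes of objective functions.

\begin{assumC}
    The function $f$ is convex, $\Omega^2$ has measure zero, and every point has a neighborhood $N$ such that $\nabla^2 f$ is bounded on $N \setminus \Omega^2$.
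\end{assumC}

\begin{assumM}
    There are finitely many $C^2$ functions $f_k : \R^n \to \R$, $k \in I$, with $f = \max_{k \in I} f_k$.
\end{assumM}

Assumption C is Assumption 3 of \cite{G2022}. Assumption M is weaker than Assumption 4 of \cite{G2022}, which also requires the $f_k$ to be $C^3$ and $f$ to be $C^2$ wherever it is differentiable.

\begin{definition}
    Let $\J$ be the closure of $\{ (y, f(y), \nabla f(y), \nabla^2 f(y)) : y \in \R^n \setminus \Omega^2 \}$. For $x \in \R^n$ and $\eps \geq 0$, the \emph{second-order $\eps$-jet} is
    \begin{align*}
        \Jeps(x) := \{ (y, f(y), \xi, \calH) \in \J : y \in B_\eps(x) \}.
    \end{align*}
\end{definition}

In \cite{G2022}, the closure is taken over $y \in B_\delta(x) \setminus \Omega^2$ and then intersected over all $\delta > \eps$. This gives the same set, since a convergent sequence has its limit in $B_\eps(x)$ exactly if it eventually lies in each such $B_\delta(x)$. To an element $J = (y, f(y), \xi, \calH) \in \J$ we associate the functions
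\begin{align*}
    \ell_J(z) := f(y) + \xi^\top (z - y), \qquad
    p_J(z) := \ell_J(z) + \tfrac{1}{2} (z - y)^\top \calH (z - y).
\end{align*}
The following lemma says that their coefficients are locally bounded and that $\ell_J$ almost underestimates $f$.

\begin{lemma} \label{lem:jet}
    Let Assumption C or M hold and let $V \subseteq \R^n$ be an open ball. Then there is some $K > 0$ such that every $J = (y, f(y), \xi, \calH) \in \J$ with $y \in V$ satisfies
    \begin{enumerate}[label=(\alph*)]
        \item $\|\xi\| \leq K$ and $\|\calH\| \leq K$,
        \item $\ell_J(z) \leq f(z) + K \|z - y\|^2$ for all $z \in V$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    As $V$ is open and the inequalities are preserved under limits, we may assume that $y \notin \Omega^2$, $\xi = \nabla f(y)$ and $\calH = \nabla^2 f(y)$.

    Under Assumption C, gradients and Hessians are locally bounded, so (a) follows from compactness of $\overline{V}$. Convexity gives $\ell_J \leq f$ and thus (b).

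    Under Assumption M, let $K$ bound all $\|\nabla f_k\|$ and $\|\nabla^2 f_k\|$ on $V$. Call $k$ \emph{active} if $f_k(y) = f(y)$. For active $k$, the point $y$ minimizes $f - f_k$, so $\xi = \nabla f_k(y)$. Hence $\|\xi\| \leq K$ and, by Taylor's theorem,
    \begin{align} \label{eq:taylor}
        |f_k(z) - \ell_J(z)| \leq \tfrac{K}{2} \|z - y\|^2 \quad \forall z \in V.
    \end{align}
    Since $f_k \leq f$, this proves (b). For $z$ near $y$, the maximum defining $f(z)$ is attained by an active index, so \eqref{eq:taylor} holds there with $f$ in place of $f_k$. Setting $z = y + sv$, dividing by $s^2/2$ and letting $s \to 0$ yields $|v^\top \calH v| \leq K \|v\|^2$ for all $v \in \R^n$. As $\calH$ is symmetric, $\|\calH\| \leq K$.
\end{proof}

By (a), the closed set $\Jeps(x)$ is bounded and thus compact. Moreover, $\R^n \setminus \Omega^2$ is dense. Under Assumption C this is clear. Under Assumption M, the boundaries of the finitely many closed sets $\{ f = f_k \}$ are nowhere dense, and near any point outside these boundaries, $f$ coincides with one of the $f_k$. So by (a) and the Bolzano--Weierstrass theorem, $\J_0^2 f(y) \neq \emptyset$ for every $y \in \R^n$.

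\subsection{Second-order model} \label{subsec:model}

Let $x \in \R^n$, $\eps > 0$ and let $W \subseteq \Jeps(x)$ be nonempty and compact. The model and its minimal value on the $\eps$-ball are
\begin{align} \label{eq:model}
    \T^W(z) := \max_{J \in W} p_J(z), \qquad
    \theta^W(x,\eps) := \min_{z \in B_\eps(x)} \T^W(z).
\end{align}
By compactness of $W$, the model is continuous and the minimum is attained. The next lemma is the central step of the proof.

\begin{lemma} \label{lem:secant}
    Let Assumption C or M hold and let $V$ and $K$ be as in Lemma \ref{lem:jet}. If $B_\eps(x) \subseteq V$, then every $w \in V$ with $\|w - x\| \geq \eps$ satisfies
    \begin{align} \label{eq:secant}
        \frac{\theta^W(x,\eps) - f(x)}{\eps} \leq \frac{f(w) - f(x)}{\|w - x\|} + 7K \|w - x\|.
    \end{align}
\end{lemma}
\begin{proof}
    Let $r := \|w - x\|$, $t := \eps / r \in (0,1]$ and $z := (1-t)x + tw \in B_\eps(x)$. For $J = (y, f(y), \xi, \calH) \in W$ we have $\|x - y\| \leq \eps$, $\|z - y\| \leq 2\eps$ and $\|w - y\| \leq 2r$. Since $\ell_J$ is affine, Lemma \ref{lem:jet} yields
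    \begin{align*}
        p_J(z)
        &\leq (1-t)\, \ell_J(x) + t\, \ell_J(w) + 2K\eps^2 \\
        &\leq (1-t) \big( f(x) + K\eps^2 \big) + t \big( f(w) + 4Kr^2 \big) + 2K\eps^2 \\
        &\leq f(x) + t \big( f(w) - f(x) \big) + 7K\eps r,
    \end{align*}
    where we used $tr = \eps \leq r$ in the last step. As $\theta^W(x,\eps) \leq \max_{J \in W} p_J(z)$, subtracting $f(x)$ and dividing by $\eps$ gives \eqref{eq:secant}.
\end{proof}

\section{Descent method} \label{sec:descent_method}

In this section, we turn to the method of \cite{G2022}. We treat its inner loop in Section \ref{subsec:sampling} and prove the main theorem in Section \ref{subsec:algorithm}. Section \ref{subsec:extensions} contains additions that are not needed for that proof.

\subsection{Approximating the \texorpdfstring{$\eps$}{epsilon}-jet} \label{subsec:sampling}

Let $\tau > 0$ and $c \in (0,1)$. Let $\bar z$ be any minimizer in \eqref{eq:model} and $\theta = \T^W(\bar z)$. Algo.\ \ref{algo:sampling} enlarges $W$ until the predicted decrease is small,
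\begin{align} \label{eq:test_small}
    \theta - f(x) > -\tau \eps,
\end{align}
or a fixed fraction of it is achieved,
\begin{align} \label{eq:test_descent}
    f(\bar z) - f(x) \leq c \, (\theta - f(x)).
\end{align}
This is Algo.\ 2 of \cite{G2022}, except that we allow for an arbitrary initial $W$.

\begin{algorithm}[ht]
    \caption{Sampling loop}
    \label{algo:sampling}
    \begin{algorithmic}[1]
        \Require $x \in \R^n$, $\eps, \tau > 0$, $c \in (0,1)$ and a nonempty compact set $W \subseteq \Jeps(x)$.
        \Loop
            \State Choose a minimizer $\bar z$ of $\T^W$ on $B_\eps(x)$ and let $\theta = \T^W(\bar z)$.
            \State If \eqref{eq:test_small} or \eqref{eq:test_descent} holds, return $(\bar z, \theta)$.
            \State Add an arbitrary element of $\J_0^2 f(\bar z)$ to $W$.
        \EndLoop
    \end{algorithmic}
\end{algorithm}

\begin{lemma} \label{lem:termination}
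    Let Assumption C or M hold. Then Algo.\ \ref{algo:sampling} returns after finitely many passes.
\end{lemma}
\begin{proof}
    Suppose not. Let $z^m$, $\theta_m$ and $J_m$ be the minimizer, the minimal value and the new element of $W$ in pass $m$. Since \eqref{eq:test_descent} and \eqref{eq:test_small} both fail,
    \begin{align*}
        f(z^m) - \theta_m > (1-c)(f(x) - \theta_m) \geq (1-c)\tau\eps.
    \end{align*}
    For $k < m$ we have $\theta_m \geq p_{J_k}(z^m)$. With $K$ from Lemma \ref{lem:jet} for some $V \supseteq B_\eps(x)$, we obtain
    \begin{align*}
        (1-c)\tau\eps < f(z^m) - f(z^k) + K \|z^m - z^k\| + \tfrac{K}{2} \|z^m - z^k\|^2.
    \end{align*}
    The bounded sequence $(z^m)_m$ has a convergent subsequence. For consecutive indices $k < m$ of this subsequence, the right-hand side tends to zero, which is a contradiction.
\end{proof}

Only part (a) of Lemma \ref{lem:jet} was used here. So, as in \cite{G2022}, Theorem 12, termination also holds if convexity is dropped from Assumption C.

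\subsection{Practical and abstract algorithm} \label{subsec:algorithm}

The full method is Algo.\ \ref{algo:descent}. We refer to pass $j$ of its outer loop as \emph{stage} $j$ and write
\begin{align*}
    (\hat x^l)_l := (x^{1,0}, \dots, x^{1,N_1}, x^{2,0}, \dots, x^{2,N_2}, \dots)
\end{align*}
for the sequence of all iterates. The final points $x^j$ of the stages form a subsequence of it.

\begin{algorithm}[ht]
    \caption{Descent method}
    \label{algo:descent}
    \begin{algorithmic}[1]
        \Require $x^0 = x^{1,0} \in \R^n$, $c \in (0,1)$ and positive sequences $\eps_j \to 0$, $\tau_j \to 0$.
        \For{$j = 1, 2, \dots$}
            \For{$i = 0, 1, \dots$}
                \State Obtain $(\bar z, \theta)$ from Algo.\ \ref{algo:sampling} with $(x, \eps, \tau) = (x^{j,i}, \eps_j, \tau_j)$ and any initial $W$.
                \State If \eqref{eq:test_small} holds, let $N_j = i$ and $x^j = x^{j+1,0} = x^{j,i}$, and leave the $i$-loop.
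                \State Otherwise, let $x^{j,i+1} = \bar z$.
            \EndFor
        \EndFor
    \end{algorithmic}
\end{algorithm}

If the initial $W$ consists of one element of $\J_0^2 f(x)$, then this is the practical method (Algo.\ 3) of \cite{G2022}. If the initial $W$ is all of $\Jeps(x)$, then it is the abstract method (Algo.\ 1) of \cite{G2022}. Indeed, $W$ then contains some $J \in \J_0^2 f(\bar z)$, so $f(\bar z) = p_J(\bar z) \leq \theta$. Thus \eqref{eq:test_descent} holds whenever \eqref{eq:test_small} fails, and the sampling loop returns in its first pass. The following theorem therefore contains both Theorem 13 and Theorem 10 of \cite{G2022}.

\begin{theorem} \label{thm:convergence}
    Let Assumption C or M hold and let $U := \{ y \in \R^n : f(y) \leq f(x^0) \}$ be bounded. Then every stage of Algo.\ \ref{algo:descent} is finite and $(x^j)_j$ has an accumulation point. Every accumulation point $x^*$ of $(x^j)_j$ is critical and satisfies $f(\hat x^l) \to f(x^*)$.
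\end{theorem}
\begin{proof}
    \textbf{Part 1:} By Lemma \ref{lem:termination}, Step 3 always finishes. In Step 5, \eqref{eq:test_small} fails, so \eqref{eq:test_descent} holds and
    \begin{align} \label{eq:decrease}
        f(x^{j,i+1}) - f(x^{j,i}) \leq c \, (\theta - f(x^{j,i})) \leq -c \tau_j \eps_j.
    \end{align}
    Hence $(f(\hat x^l))_l$ is non-increasing and all iterates lie in the compact set $U$. As $f$ is bounded below on $U$, \eqref{eq:decrease} shows that every stage is finite. So $(x^j)_j$ is an infinite sequence in $U$ and has an accumulation point. For any such point $x^*$, monotonicity and continuity give $f(\hat x^l) \to f(x^*)$.

    \textbf{Part 2:} Let $V$ be an open ball that contains $B_{\eps_j}(x)$ for all $x \in U$ and $j \in \N$, and let $K$ be as in Lemma \ref{lem:jet}. Fix $w \in V \setminus \{x^*\}$. Along a subsequence with $x^j \to x^*$, we eventually have $\|w - x^j\| \geq \eps_j$. Since \eqref{eq:test_small} holds at the end of stage $j$, Lemma \ref{lem:secant} then gives
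    \begin{align*}
        -\tau_j < \frac{f(w) - f(x^j)}{\|w - x^j\|} + 7K \|w - x^j\|.
    \end{align*}
    Taking the limit and multiplying by $\|w - x^*\|$ yields $f(x^*) \leq f(w) + 7K \|w - x^*\|^2$. Since $V$ is a neighborhood of $x^*$, \eqref{eq:fermat} shows that $x^*$ is critical.
\end{proof}

For a direct comparison with \cite{GU2026b}, we describe what our argument becomes in that setting.

\begin{remark} \label{rem:comparison}
    The proof of Lemma \ref{lem:secant} only uses Lemma \ref{lem:jet}(b) and the bound $p_J(z) \leq \ell_J(z) + \frac{K}{2}\|z - y\|^2$. In \cite{GU2026b}, the model consists of Taylor polynomials of order $q \geq 1$ of active selection functions, whose derivatives up to order $q+1$ are uniformly bounded on bounded sets. Both bounds are then immediate from Taylor's theorem. In our notation, a stage of Alg.\ 2 in \cite{GU2026b} ends with $\theta - f(x^j) > -\tau_j \eps_j^p - \eps_j^{q + \sigma}$, where $p \geq 1$ and $\sigma > 0$. This is \eqref{eq:test_small} for another vanishing sequence of tolerances, so Part 2 above also gives the criticality statement of \cite{GU2026b}, Theorem 3.1. Lemma \ref{lem:secant} and \eqref{eq:fermat} take the place of the error estimate, Goldstein's descent inequality and the limit theorem used there.
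\end{remark}

\subsection{Two extensions} \label{subsec:extensions}

The analysis in \cite{G2022} requires global solutions of the nonconvex subproblem in \eqref{eq:model}, whereas the implementation there may only find local ones. Our proof shows that these suffice.

\begin{corollary} \label{cor:local}
    Theorem \ref{thm:convergence} remains true if $\bar z$ in Algo.\ \ref{algo:sampling} is only a local minimizer of $\T^W$ on $B_\eps(x)$.
\end{corollary}
\begin{proof}
    Minimality of $\bar z$ was only used through Lemma \ref{lem:secant}. In the setting of that lemma, $\T^W + \frac{K}{2}\|\cdot - \bar z\|^2$ is a maximum of convex functions by Lemma \ref{lem:jet}(a). Its local minimizer $\bar z$ on $B_\eps(x)$ is therefore global, so $\theta = \T^W(\bar z) \leq \T^W(z) + 2K\eps^2$ for all $z \in B_\eps(x)$. Hence \eqref{eq:secant} holds for this $\theta$ with $9K$ in place of $7K$.
\end{proof}

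Theorem \ref{thm:convergence} only asserts criticality for the subsequence $(x^j)_j$. Since the right-hand side of \eqref{eq:secant} is continuous in $x \neq w$, a standard argument for smooth trust-region methods (cf.\ \cite{CGT2000}, Section 6.4) removes this restriction.

\begin{corollary} \label{cor:all}
    In the setting of Theorem \ref{thm:convergence}, every accumulation point of $(\hat x^l)_l$ is critical.
\end{corollary}
\begin{proof}
    Let $V$ and $K$ be as in the proof of Theorem \ref{thm:convergence} and suppose that an accumulation point $\bar x \in U$ is not critical. By \eqref{eq:fermat}, there is some $w \in V \setminus \{\bar x\}$ for which the right-hand side of \eqref{eq:secant} is negative at $x = \bar x$. Choose $\gamma, \rho > 0$ such that for all $x \in B_{2\rho}(\bar x)$, we have $\|w - x\| \geq \rho$ and this right-hand side is at most $-\gamma$.

    Let $j$ be so large that $\eps_j \leq \rho$ and $\tau_j \leq \gamma$. At any iterate $x^{j,i} \in B_{2\rho}(\bar x)$, Lemma \ref{lem:secant} gives $\theta - f(x^{j,i}) \leq -\gamma\eps_j$. So \eqref{eq:test_small} fails, the stage continues, and by \eqref{eq:decrease},
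    \begin{align*}
        f(x^{j,i}) - f(x^{j,i+1}) \geq c\gamma\eps_j \geq c\gamma \|x^{j,i+1} - x^{j,i}\|.
    \end{align*}
    If stage $j$ visits $B_\rho(\bar x)$, then it must therefore leave $B_{2\rho}(\bar x)$ before it ends, which lowers $f$ by at least $c\gamma\rho$. As every stage is finite, this happens for infinitely many $j$. This contradicts the boundedness of $f$ on $U$.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

We derived the convergence of second-order gradient sampling from local bounds on the jet, a compactness argument for the sampling loop and the inequality \eqref{eq:secant}. Two directions for further work suggest themselves:
\begin{itemize}
    \item The matrices $\calH$ enter the proof only through their boundedness. For the quasi-Newton variants suggested in \cite{G2022}, global convergence thus comes down to finding updates that stay bounded.
    \item For the same reason, our argument does not explain the benefit of exact Hessians and gives no superlinear rate. This is where the finer error estimates of \cite{G2022,GU2026a} have their place.
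\end{itemize}

\end{document}
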